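# Limits of Stable Drift Design for Noisy Generative Models of Graph Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-aware generative models can be made robust by lowering the structural stability constant $\Gamma$ of their drift, subject to a tolerance $\eta$ on the Dirichlet energy of the output. Without noise, optimized graph filters have an integral Lipschitz constant of order $\ln(1/\eta)$, against $1/\eta$ for heat diffusion. We show that this gain is lost under constant isotropic noise, and we find how much any drift can recover. We allow nonlinear, time-varying drifts with bounded one-sided Lipschitz constant and bounded second moments. The output must be smooth and bounded away from zero with probability $0.9$ on a randomly weighted graph. On stars with $N\ge\ln(1/\eta)$ nodes and fixed total noise power, every such drift needs $\Gamma=\Omega(1/\eta)$, so the heat equation is optimal up to a constant. On a fixed local family of $N$-node graphs with distinct degrees, whose normalized degrees have $k$ free parameters, the optimal $\Gamma$ is $\eta^{-\max\{1/2,\,k/N\}}$ up to logarithmic factors as $\eta\to0$. An equivariant nonlinear drift attains this rate, whereas affine drifts cannot improve on $1/\eta$.

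## 1. Introduction

Generative models for graph signals often build the graph into their dynamics. Topological Schrödinger bridges and related methods start from a reference process such as heat diffusion, which favors smooth signals, and add a learned correction [4]–[6]. An error in the graph then changes the drift at every instant.

Schmidt and Mateos bounded the resulting Wasserstein error, first for learned flows [3] and then for stochastic dynamics with a reference filter [1]. The bound scales with the structural stability constant of the drift. They therefore proposed to replace heat diffusion by a filter that smooths equally well but has a smaller constant. Their follow-up [2] solves this design problem exactly: the least integral Lipschitz constant is $\frac14\ln(2/\eta)$, exponentially smaller than that of heat diffusion.

The Wasserstein bound allows Brownian noise, which a Schrödinger bridge requires. The design problem, however, is posed without noise and only over filters. Noise keeps injecting rough components, and the drift must remove them. A filter can only do this with a large graph-dependent gain. A nonlinear drift has more options, because its graph-independent part can be arbitrarily strong without affecting $\Gamma$. This raises the question of how stable any noisy generator of smooth signals can be.

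We answer this question for constant isotropic noise and for generators with bounded one-sided Lipschitz constant and second moments. In Section 3 we prove a lower bound that is uniform in the graph size. It shows that on large stars heat diffusion is optimal up to a constant, among all architectures. In Section 4 we construct a drift that matches our lower bounds, up to logarithms, on local families of graphs with distinct degrees. The optimal exponent $\max\{1/2,k/N\}$ changes regime when half of the degrees are uncertain. Section 5 states the limitations. We know of no earlier lower bound for this design problem that covers noise or nonlinear drifts.

Several of our tools are classical. Lemma 2 uses the coupling of Arnaudon, Thalmaier and Wang [8]; see also [9]. That noise limits the memory of a bounded analog system is a theme of [14]. The construction borrows bandwidth expansion and digit splitting from analog coding [11], [12], and signal restoration from [13].

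## 2. Preliminaries

### 2.1. Graph Signal Processing

Let $L$ be the normalized Laplacian of a connected weighted graph with $N$ nodes and degree vector $d$. Its spectrum lies in $[0,2]$. Its kernel is spanned by the positive unit vector $v$ with $v_i\propto\sqrt{d_i}$, which we call the null vector. The Dirichlet energy of a signal is $\mathcal E(x)=x^\top Lx$. Norms are Euclidean or spectral unless marked otherwise.

### 2.2. Stability of Graph-Aware Drifts

A *generator* consists of an initial law $p_0$, which has a finite second moment and does not depend on the graph, and the dynamics
$$dx_t=b_t(x_t;L)\,dt+\sigma\,dw_t,\qquad x_0\sim p_0,\quad t\in[0,1].\tag{1}$$
The drift is piecewise continuous in $t$, Lipschitz in $x$ uniformly in $t$, and locally Lipschitz in the symmetric matrix $L$. Signals have unit scale, and the total noise power is $\nu:=N\sigma^2\in(0,1]$.

A generator *has constants* $(\Gamma,m,C)$ on a set of graphs, where $m\ge0$, if for each $L$ in the set and all $t$, $x$, $y$ and symmetric $E$,
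$$\limsup_{\varepsilon\downarrow0}\frac1\varepsilon\big\|b_t\big(x;L+\tfrac\varepsilon2(EL+LE)\big)-b_t(x;L)\big\|\le\Gamma\|E\|(1+\|x\|),\tag{2}$$
$$\langle b_t(x;L)-b_t(y;L),x-y\rangle\le m\|x-y\|^2,\qquad \mathbb E(1+\|x_t\|)^2\le C^2.\tag{3}$$

Condition (2) is stability under the relative perturbations of [7]. The drifts in [1] are sums of a filter, a bias and a graph neural network (GNN) applied to a conditioned input $g(x,t)$. If $\|g(x,t)\|\le c_g(1+\|x\|)$, then [1, Lemma 1] gives (2) with $\Gamma=\Gamma_H+c_g\Gamma_u$. Indeed, for small $\varepsilon$ the optimal relabeling in [1] is an automorphism of $L$, and equivariance removes it. The constants $\Gamma$, $m$ and $C$ correspond to the three factors in the Wasserstein bound [1, Thm. 1].

### 2.3. Filter Design without Noise

For $\sigma=0$ and $b=h(L)x$, the design problem in [2] minimizes
$$C_{\rm IL}(h)=\sup_{\lambda\ne\lambda'\in[0,2]}\frac{\lambda+\lambda'}2\,\frac{|h(\lambda)-h(\lambda')|}{|\lambda-\lambda'|}$$
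over polynomials with $h(0)=0$, $h\le0$ and $\lambda e^{2h(\lambda)}\le\eta$. The value $\frac14\ln(2/\eta)$ is optimal and is attained at finite order [2, Props. 3 and 4]. For small $\eta$, the best heat filter $h(\lambda)=-\kappa\lambda$ has $C_{\rm IL}=1/(e\eta)$.

## 3. Stability Limits

### 3.1. Problem Formulation

Let $1\le k\le N$ and $D\ge1$. A *$(k,D)$-ensemble* is a family of Laplacians $L_v$, indexed by their null vectors, together with a law $\mu$ for $v$, such that:

- every nonzero eigenvalue of every $L_v$ is at least $1/D$;
- any $L_v$ and $L_{v'}$ are joined within the family by a $C^1$ curve with $\int\|\dot L\|\le D\|v-v'\|$;
- every ball of radius $\varrho$ in $\mathbb R^N$ has $\mu$-measure at most $(D\varrho)^k$.

Thus $k$ counts the uncertain parameters of the degree vector. We use two examples.

**Stars.** Let $N\ge3$. Join node $1$ to each node $j\geq 2$ with weight $a_j^2$, where $a$ is uniform on the positive orthant of the unit sphere of $e_1^\perp$. Then
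$$L=I-e_1a^\top-ae_1^\top,\qquad v=(e_1+a)/\sqrt2,$$
and the eigenvalues are $0$, $1$ and $2$. A great-circle arc gives $\int\|\dot L\|\le\frac\pi2\|a-a'\|\le3\|v-v'\|$. A ball of radius $\varrho<1$ contains at most a fraction $\frac12\varrho^{N-2}$ of the sphere, and the orthant is a fraction $2^{-(N-1)}$ of it. Hence the stars form an $(N-2,3)$-ensemble.

**Patches.** A *patch of dimension* $k\le N-1$ is a $C^1$ family $L(\theta)$, with $\theta$ uniform on $[0,1]^k$, whose null vectors have the form
$$v(\theta)=v^0+r\,(\theta,\zeta(\theta)),\qquad r>0,\quad \zeta(0)=0.$$
We require the entries of $v^0$ to be at least $10rB$ apart, where $B=\max\{1,\sup_\theta\|\zeta(\theta)\|_\infty\}$. By compactness, a patch is a $(k,D)$-ensemble for some $D$.

Every connected non-bipartite graph with distinct weighted degrees lies on a patch of each dimension $k\le N-1$, obtained by reweighting its edges. To see this, recall that its unsigned incidence matrix has rank $N$. The map from edge weights to $v$ therefore has a smooth local right inverse, and it suffices to take $r$ small.

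For $0<\eta\le1$, set
$$S_v=\{x:\ x^\top L_vx\le\eta,\ \|x\|\ge1/2\}.$$
A generator is *$\eta$-smoothing* on an ensemble if $\Pr(x_1\in S_v)\ge0.9$. The probability is over $v\sim\mu$, $x_0$ and $w$. The norm condition excludes generators that smooth by returning zero. We seek the least $\Gamma$ among $\eta$-smoothing generators.

### 3.2. Graph Filters

For filters, the effect of noise can be computed directly.

**Proposition 1.** *Let the graph have no self-loops, and let $b_t=h_t(L)x+\alpha_t$, where the $h_t$ are polynomials with $h_t(0)=0$ and $\alpha_t$ does not depend on $L$. If $\Gamma$ satisfies (2), or if $\Gamma=\sup_tC_{\rm IL}(h_t)$, then*
$$\mathbb E\,\mathcal E(x_1)\ge\frac{\nu}{1+4\Gamma}.$$

*Proof.* Let $u$ be a unit eigenvector with eigenvalue $\lambda>0$, and take $E=vu^\top+uv^\top$. Then $\|E\|=1$ and $\frac12(EL+LE)=\frac\lambda2E$. The derivative of $h_t(L)$ in this direction is $\frac12h_t(\lambda)E$. Letting $x\to\infty$ along $v$ in (2) gives $|h_t(\lambda)|\le2\Gamma$. The pair $(0,\lambda)$ in the definition of $C_{\rm IL}$ gives the same inequality.

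Each nonzero mode of $x_1$ therefore has variance at least $\sigma^2\int_0^1e^{-4\Gamma t}dt\ge\sigma^2/(1+4\Gamma)$. Weight these variances by the eigenvalues, which sum to $N$. ∎

In particular, under noise the optimal filter of [2] produces expected energy at least $\nu/(1+\ln(2/\eta))$, rather than $\eta$.

In comparison, heat diffusion $b=-\kappa Lx$ from a deterministic $x_0$ has $\Gamma\le2\kappa$, $m=0$, $C\le2+\|x_0\|$, and
$$\mathbb E\,\mathcal E(x_1)\le\frac{\|x_0\|^2/e+\nu}{2\kappa}.\tag{4}$$
Suppose $\langle v,x_0\rangle\ge6$ throughout an ensemble, and take $\kappa=10(1+\|x_0\|^2)/\eta$. Markov's inequality gives $\Pr(\mathcal E(x_1)>\eta)\le1/20$. Chebyshev's inequality for $\langle v,x_1\rangle$ gives $\Pr(\|x_1\|<1/2)\le1/30$. So heat diffusion is $\eta$-smoothing with $\Gamma=O(1/\eta)$. One can take $x_0=6\cdot\mathbf 1$ on any ensemble, and $x_0=9e_1$ on the stars.

### 3.3. General Drifts

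Fix a generator with constants $(\Gamma,m,C)$ on a $(k,D)$-ensemble. Write $b_t(x;v)$ for $b_t(x;L_v)$, and put $G=5D^2\Gamma$. The results of this subsection do not assume equivariance or locality.

**Lemma 1.** *For all members $v,v'$ of the ensemble,*
$$\|b_t(x;v)-b_t(x;v')\|\le G\|v-v'\|(1+\|x\|).$$

*Proof.* Consider an interior point $L$ of the connecting curve, with null vector $u$. The quantity $u^\top L(\cdot)u$ is nonnegative along the curve and vanishes at this point. Hence $u^\top\dot Lu=0$. Since $\|e^{-\tau L}-uu^\top\|\le e^{-\tau/D}$, the integral
$$E=2\int_0^\infty e^{-\tau L}\dot Le^{-\tau L}\,d\tau$$
converges, and $\|E\|\le5D\|\dot L\|$. It solves $\frac12(EL+LE)=\dot L$.

By (2) and local Lipschitz continuity in $L$, the derivative of $b_t(x;\cdot)$ along the curve has norm at most $5D\Gamma\|\dot L\|(1+\|x\|)$ almost everywhere. Integrate along the curve. ∎

For $s\in(0,1]$, let $X^{v,x}$ solve (1) on $[1-s,1]$ with graph $L_v$ and starting point $x$. All these solutions use the same Brownian motion. Let $Q_{v,x}$ be the law of $X_1^{v,x}$, and set
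$$I_{v,x}=\int_{1-s}^1(1+\|X^{v,x}_t\|)\,dt,\qquad J_{v,x}=\mathbb E\int_{1-s}^1(1+\|X_t^{v,x}\|)^2\,dt.$$

**Lemma 2.** *For all $v,v',x,x'$,*
$$\|X_1^{v,x}-X_1^{v',x'}\|\le e^{ms}\big(\|x-x'\|+G\|v-v'\|I_{v,x}\big),\tag{5}$$
$$\sigma^2\,\mathrm{KL}(Q_{v,x}\|Q_{v',x'})\le G^2\|v-v'\|^2J_{v,x}+e^{2ms}\|x-x'\|^2/s.\tag{6}$$

*Proof.* The noise cancels in the difference of the two solutions. Thus (5) follows from (3), Lemma 1 and Grönwall's inequality.

For (6), write $X=X^{v,x}$ and solve
$$\dot Z_t=b_t(X_t;v')-b_t(X_t-Z_t;v')-\frac{Z_t}{1-t},\qquad Z_{1-s}=x-x'.$$
By (3), $\|Z_t\|\le e^{ms}\|x-x'\|(1-t)/s$. So $Y=X-Z$ starts at $x'$ and ends at $Y_1=X_1$. It solves $dY_t=[b_t(Y_t;v')+\xi_t]\,dt+\sigma\,dw_t$, where
$$\xi_t=b_t(X_t;v)-b_t(X_t;v')+\frac{Z_t}{1-t}.$$
Hence $Y_1$ is the image of $w+\sigma^{-1}\int\xi$ under the solution map that sends $w$ to $X_1^{v',x'}$.

For adapted $\xi$, the law of $w+\sigma^{-1}\int\xi$ has relative entropy at most $\frac1{2\sigma^2}\mathbb E\int\|\xi_t\|^2dt$ with respect to Wiener measure [10, Prop. 1]. Now use data processing and
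$$\|\xi_t\|\le G\|v-v'\|(1+\|X_t\|)+e^{ms}\|x-x'\|/s.\qquad∎$$

These estimates yield the main lower bound.

**Theorem 1.** *There is an absolute constant $c>0$ such that every $\eta$-smoothing generator with constants $(\Gamma,m,C)$ on a $(k,D)$-ensemble satisfies*
$$1+m+\Gamma\ \ge\ \frac{c\,\nu}{C^3D^5}\;\eta^{-k/N}.\tag{7}$$

*Proof.* Set
$$s=\frac1{\max\{1,m,500GC\}},\qquad R=10C,\qquad\rho=\frac{\sqrt{\nu s}}8,\qquad\delta=3\sqrt{D\eta}.$$
Then $ms\le1$ and $GRs\le1/50$.

*Step 1: a smooth output reveals $v$.* Define $\hat v(x)=|x|/\max\{\|x\|,1/2\}$, with the absolute value taken entrywise. This map is $2$-Lipschitz. If $x\in S_v$, the component of $x$ orthogonal to $v$ has norm at most $\sqrt{D\eta}$. So $x/\|x\|$ is within $2\sqrt{2D\eta}$ of $v$ or $-v$. Since $v$ is positive,
$$x\in S_v\ \Longrightarrow\ \|\hat v(x)-v\|\le\delta.\tag{8}$$

*Step 2: good pairs.* Call $(v,x)$ *good* if
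$$\|x\|\le R,\qquad J_{v,x}\le R^2s,\qquad Q_{v,x}(S_v)\ge3/4.$$
By the Markov property and Markov's inequality, the random pair $(v,x_{1-s})$ violates these conditions with probabilities at most $0.01$, $0.01$ and $0.4$. It is therefore good with probability at least $0.58$. For a good pair we also have $\Pr(I_{v,x}\le4Rs)\ge3/4$.

*Step 3: nearby states force nearby graphs.* Assume for now that $\delta\le\rho$. Let $(v,x)$ and $(v',x')$ be good, with $\|x-x'\|\le2\rho$. The three events
$$X_1^{v,x}\in S_v,\qquad X_1^{v',x'}\in S_{v'},\qquad I_{v,x}\le4Rs$$
occur together with positive probability. On their intersection, (5) and (8) give
$$\|v-v'\|\le2\delta+2e\big(2\rho+4GRs\|v-v'\|\big).$$
Since $8eGRs\le1/2$, we obtain $\|v-v'\|\le4\delta+8e\rho\le26\rho$.

*Step 4: nearby states have comparable output laws.* For the same two pairs, (6) yields
$$\mathrm{KL}(Q_{v,x}\|Q_{v',x'})\le\Big[\big(\tfrac{26}{50}\big)^2+4e^2\Big]\frac{\rho^2}{\sigma^2s}\le\frac N2.$$
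Any laws $Q,Q'$ and event $S$ satisfy $Q(S)\ln(1/Q'(S))\le\mathrm{KL}(Q\|Q')+\ln2$. Therefore
$$Q_{v',x'}(S_v)\ge\exp\big(-\tfrac43(N/2+\ln2)\big)\ge e^{-2N}.\tag{9}$$

*Step 5: counting.* Cover the ball of radius $R$ by at most $(3R/\rho)^N$ balls of radius $\rho$. For each small ball that contains the state of a good pair, fix one such pair and let $Q'$ be its output law. By (8) and Fubini's theorem,
$$\int Q'(S_v)\,\mu(dv)\le(D\delta)^k.$$
So the set $\{v:Q'(S_v)\ge e^{-2N}\}$ has measure at most $e^{2N}(D\delta)^k$. By (9), it contains every $v$ that forms a good pair with a state in this small ball. Step 2 now gives
$$\tfrac12\le(3R/\rho)^Ne^{2N}(D\delta)^k,$$
and hence
$$\rho\le18e^2RD^{3/2}\eta^{k/(2N)}.$$
This last bound also holds if $\rho<\delta$, because $\eta\le1$ and $k\le N$.

Finally, substitute $64\rho^2=\nu s$ and $1/s\le2500\,CD^2(1+m+\Gamma)$ to obtain (7). ∎

The bound comes from three facts. (i) During a final window of length about $1/\Gamma$, the graph has too little influence to move the state far. (ii) The state entering this window must therefore already identify $v$ to precision $\sqrt\eta$, which takes about $\eta^{-k/2}$ distinguishable states. (iii) The noise in the window leaves only about $(\Gamma/\nu)^{N/2}$ of them, however strong the graph-independent part of the drift may be.

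**Corollary 1.** *On the stars with $N\ge\max\{3,\ln(1/\eta)\}$, every $\eta$-smoothing generator satisfies $1+m+\Gamma\ge c'\nu/(C^3\eta)$, with $c'>0$ absolute. Heat diffusion is $\eta$-smoothing with $m=0$, $C\le11$ and $\Gamma\le1640/\eta$.*

*Proof.* We have $D=3$ and $\eta^{-(N-2)/N}\ge e^{-2}/\eta$. For the second claim, take $x_0=9e_1$ in the discussion following (4). ∎

Two further bounds are needed to settle the rate on patches.

**Proposition 2.** *Fix a patch, $\sigma$ and $C$. There is $c>0$ such that, for all small $\eta$, every $\eta$-smoothing generator with constants $(\Gamma,m,C)$ satisfies:*

*(a) $\Gamma\ge c\,\eta^{-1/2}$;*

*(b) $1+m+\Gamma\ge c/\eta$, if its drift is affine in $x$.*

*Proof.* (a) The set of $\theta$ for which $\Pr(x_1\in S_{v(\theta)}\mid\theta)\ge3/4$ has measure at least $0.6$. Once $3\delta/r\le0.1$, this set contains two points that differ by $(3\delta/r)e_1$. Their null vectors satisfy $3\delta\le\|v-v'\|=O(\delta)$.

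By (8), $S_v$ and $S_{v'}$ are disjoint. The two output laws are thus at total variation distance at least $1/2$, and their relative entropy is at least $1/2$ by Pinsker's inequality. Apply (6) with $s=1$ and $x=x'$, and average over $p_0$ using convexity of relative entropy. This gives $\sigma^2/2\le G^2C^2\|v-v'\|^2$, which proves (a).

(b) Use $s$, $R$ and the good pairs from the proof of Theorem 1. A ball of radius $1/(2D)$ has $\mu$-measure at most $1/2$. So there are good pairs $(v,x)$ and $(v',x')$ with $\|v-v'\|\ge1/(2D)$. Let $u$ be the unit vector along $v'-\langle v,v'\rangle v$. Then $u\perp v$ and $\langle u,v'\rangle\ge\|v-v'\|/\sqrt2$.

Let $\Psi_t$ be the transition matrix from time $t$ to time $1$ on the graph $L_v$, and put $\Psi=\Psi_{1-s}$. Transition matrices within the window have norm at most $e$, so $\|\Psi^\top u\|\le e\|\Psi_t^\top u\|$. The Gaussian variable $\langle u,X_1^{v,x}\rangle$ therefore has standard deviation at least $\sigma\sqrt s\,\|\Psi^\top u\|/e$. Its absolute value is at most $\sqrt{D\eta}$ with probability at least $3/4$. Bounding its density gives
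$$\|\Psi^\top u\|\le\frac{3\sqrt{D\eta}}{\sigma\sqrt s}.$$

With positive probability, $X_1^{v,x}\in S_v$, $X_1^{v',x'}\in S_{v'}$ and $I_{v',x'}\le4Rs$ all hold. On this event, and for small $\eta$,
$$|\langle u,X_1^{v',x'}\rangle|\ge0.34\|v-v'\|-\sqrt{D\eta}.$$
On the other hand, $X_1^{v,x'}-X_1^{v,x}=\Psi(x'-x)$, and (5) gives $\|X_1^{v',x'}-X_1^{v,x'}\|\le0.22\|v-v'\|$. Combining these estimates,
$$\frac{0.12}{2D}\le2\sqrt{D\eta}+\frac{6R\sqrt{D\eta}}{\sigma\sqrt s}.$$
Hence $s=O(\eta)$, which proves (b). ∎

## 4. Stable Nonlinear Drifts

Theorem 1 leaves room for improvement when $k<N$. We now show that this room can be used. The drift writes the binary digits of $\theta$ into the signal, and stores the fine digits in the $N-k$ spare nodes. The finest digits are the most sensitive to the graph. They are therefore written first, slowly, and at the largest amplitude.

**Theorem 2.** *Fix a patch of dimension $k$, a noise power $\nu\in(0,1]$ and an initial law $p_0$. Let $\gamma=\max\{1/2,k/N\}$.*

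*(a) There is $C_0$ such that, for all small $\eta$, some permutation-equivariant drift $b_t(x;L)=a_t(x)+f_t(L)$ is $\eta$-smoothing on the patch, with*
$$m=0,\qquad C\le C_0,\qquad\Gamma\le C_0\,\eta^{-\gamma}\ln^5(1/\eta).$$

*(b) For any fixed $m$ and $C$ there is $c>0$ such that, for all small $\eta$, every $\eta$-smoothing generator with constants $(\Gamma,m,C)$ has $\Gamma\ge c\,\eta^{-\gamma}$.*

*Proof.* Part (b) combines Theorem 1 and Proposition 2(a). In the proof of (a), implied constants depend on the patch, $\sigma$ and $p_0$, but not on $\eta$. Set
$$n=\lceil\tfrac12\log_2(1/\eta)\rceil+n_0,\qquad q=\lceil\gamma n\rceil,\qquad\omega=4^{-n},$$
where the constant $n_0$ is chosen in Step 5. We use the coordinates $x=v^0+r\xi$, with $\xi=(y,z)\in\mathbb R^k\times\mathbb R^{N-k}$.

*Step 1: removing bounded expansion.* Suppose $\bar b_t$ has one-sided Lipschitz constants $m_t\ge0$ with $\int_0^1m_t\,dt=O(1)$. Put
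$$\ell_t=\exp\int_t^1m_\tau\,d\tau,\qquad b_t(x;L)=-m_tx+\ell_t\,\bar b_t(x/\ell_t;L).$$
Then $b$ satisfies (3) with $m=0$. The process $\bar x_t=x_t/\ell_t$ solves
$$d\bar x_t=\bar b_t(\bar x_t;L)\,dt+(\sigma/\ell_t)\,dw_t,\qquad\bar x_1=x_1.$$
Equivariance and the additive form of the drift are preserved. The constants $\Gamma$ and $C$ grow by bounded factors.

It thus suffices to construct $\bar b$ and to analyze it under a deterministic noise coefficient that is at most $\sigma$. We drop the bars from now on.

*Step 2: fast graph-independent operations.* Let $a$ be a Lipschitz vector field with one-sided Lipschitz constant $m_a\ge0$. Run the drift $a/\tau$ for a time $\tau$. This adds $m_a$ to $\int m_t\,dt$ and nothing to $\Gamma$. By Grönwall's inequality, as $\tau\to0$ the result converges in probability to the time-one flow of $a$, uniformly in the starting point. We take $\tau$ so small that the error in $\xi$ exceeds $\omega$ with probability at most $\omega$.

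The intervals $v_i^0+r(-5B,5B)$ are disjoint. This lets us make two kinds of fields equivariant.

- Suppose $\dot\xi_i=\phi_i(\xi_i)$, with each $\phi_i$ supported in $(-5B,5B)$. Apply the single scalar function $u\mapsto\sum_ir\phi_i((u-v_i^0)/r)$ to every entry of $x$. This field is equivariant, with one-sided Lipschitz constant at most $\max_i\sup\phi_i'$.
- Suppose a field has size and Lipschitz constant $O(1)$. Multiply it by a cutoff that equals $1$ for $\|\xi\|_\infty\le4B$ and vanishes for $\|\xi\|_\infty\ge5B$. Then sum its permuted copies, whose supports have disjoint interiors. The result is equivariant, has Lipschitz constant $O(1)$, and is unchanged on the inner box.

*Step 3: assigning the digits.* Let $\theta_{l,i}$ be the $i$-th binary digit of $\theta_l$. Each node has $q$ positions, and position $j$ carries weight $2^{-j}$.

For $i\le q$, put $\theta_{l,i}$ in position $i$ of node $l$. List the remaining digits, those with $q<i\le n$, in order of decreasing $i$. Put them into the $N-k$ spare nodes in order of increasing position. For $q+1\le i\le n+1$ we have
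$$k(n-i+1)\le(N-k)(2q+1-i).\tag{10}$$
Indeed, both sides are affine in $i$, and at the two endpoints (10) reads $kn\le Nq$ and $n\le2q$. These two conditions are the source of the exponent $\gamma$.

The left side of (10) counts the digits of index at least $i$. So all digits fit, and each digit of index $i$ occupies a position $j$ with
$$i+j\le2q+1.\tag{11}$$
Let $\beta_j(\theta)\in\{0,1\}^N$ collect the digits in position $j$, with zeros in unused places. Define
$$\xi^{(j)}=\sum_{j'\le j}2^{-j'}\beta_{j'}(\theta)\ \in\ 2^{-j}\mathbb Z^N\cap[0,1)^N.$$

Replace each jump of a digit of index $i$ by a linear ramp of width $2^{-i}n^{-2}$. This gives Lipschitz maps $\tilde\beta_j$ with values in $[0,1]^N$. They all agree with the $\beta_j$ outside a set of $\theta$ of measure at most $k/n$.

*Step 4: writing and restoring.* The following schedule, including Step 5, has total length less than $1$. We place it so that it ends at $t=1$, and set the drift to zero beforehand.

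First apply a fast operation $a(x)=-\kappa x$. Choose $\kappa$ so large that afterwards $\|x\|_\infty\le2r\omega$ with probability at least $1-2\omega$. Then perform two operations for each $j=1,\dots,q$.

*Write.* For a time $\tau_j=4^{-j}n^{-3}$, use the drift
$$f^{(j)}(L(\theta))=\tau_j^{-1}\big(r2^{-j}\tilde\beta_j(\theta)+\mathbf 1_{\{j=1\}}v^0\big).$$
The noise added to a coordinate of $\xi$ exceeds $2^{-j}/(2n)$ with probability at most $2e^{-r^2n/(8\sigma^2)}$.

*Restore.* Let $h=2^{-j}$, and let $\mathrm{sat}$ denote clipping to $[-1,1]$. Define
$$\phi(u)=-\frac8n\,\mathrm{sat}(u/\omega)\Big(\frac h2-|u|\Big),\qquad|u|\le h/2.$$
Extend $\phi$ periodically to $[-h/2,1+h/2]$, and by zero elsewhere. Apply it to every coordinate of $\xi$ as a fast operation. We have $\phi'\le8/n$. The speed toward a lattice point is at least $2h/n$ at distances between $\omega$ and $h/4$. So the time-one flow takes any point within $h/n$ of $h\mathbb Z\cap[0,1]$ to within $\omega$ of that lattice point.

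For large $n$ we have $2\omega\le2^{-j}/(2n)$. By induction, after stage $j$ the state satisfies $\|\xi-\xi^{(j)}\|_\infty\le2\omega$, unless one of the exceptional events above has occurred. The $q$ restoring operations add at most $8$ to $\int m_t\,dt$.

*Step 5: decoding.* For $z\in2^{-q}\mathbb Z^{N-k}\cap[0,1)^{N-k}$, define
$$\psi_l(z)=\sum_{q<i\le n}2^{-i}\cdot\big(\text{the bit of }z\text{ in the place assigned to }\theta_{l,i}\big).$$
Its values lie in $[0,2^{-q})$, and distinct lattice points are at least $2^{-q}$ apart. So $\psi_l$ is $1$-Lipschitz. Extend it to a $1$-Lipschitz function from $\mathbb R^{N-k}$ to $[0,1]$. Likewise extend $\zeta$ to a Lipschitz map on $\mathbb R^k$ with $\|\zeta\|_\infty\le B$.

Apply three fast operations, each of which leaves the other coordinates fixed:

1. $\dot y=\psi(z)$, which adds the fine digits to $y$;
2. $\dot z_i=-2\,\mathrm{sat}(z_i/\omega)\min\{1,(3-|z_i|)_+\}$, which brings $z$ to within $\omega$ of zero;
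3. $\dot z=\zeta(y)$, which fills in the remaining entries of $v$.

By Step 2, each is realized equivariantly with one-sided Lipschitz constant $O(1)$. Outside the exceptional events, their flows stay in the box $\|\xi\|_\infty\le4B$, and they end with
$$y=\theta+O(2^{-n}),\qquad z=\zeta(y)+O(\omega).$$
Thus $\|x_1-v(\theta)\|=O(2^{-n})$. Since $\mathcal E(x_1)\le2\|x_1-v(\theta)\|^2$, a large enough constant $n_0$ gives $x_1\in S_{v(\theta)}$. The total probability of the exceptional events is at most
$$k/n+2Nq\,e^{-r^2n/(8\sigma^2)}+O(n\omega),$$
which tends to zero.

*Step 6: the constants.* By (11), the Lipschitz constant of $f^{(j)}$ as a function of $\theta$ is
$$O\big(\tau_j^{-1}\,2^{-j}\,2^{2q+1-j}n^2\big)=O(4^qn^5),$$
and its size is $O(4^qn^3)$. On the patch, $\theta$ is a Lipschitz function of $L$ because of the spectral gap. The permuted copies of the patch are disjoint compact sets, since their null vectors lie in disjoint boxes.

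Define $f^{(j)}$ on these copies by equivariance. Extend each coordinate to a Lipschitz function on all symmetric matrices, and replace the extension by
$$\frac1{N!}\sum_PP\,f^{(j)}(P^\top LP),$$
where $P$ runs over permutation matrices. The result is equivariant, unchanged on the patch, and $O(4^qn^5)$-Lipschitz. Since $\|\frac12(EL+LE)\|\le2\|E\|$, condition (2) holds at every normalized Laplacian with
$$\Gamma=O(4^qn^5)=O\big(\eta^{-\gamma}\ln^5(1/\eta)\big).$$

Finally, the initial operation is a linear contraction. On every graph of the patch, all later drifts satisfy $\int\sup_x\|b_t(x;L)\|\,dt=O(1)$. Hence $C=O(1)$. We have also shown that $\int m_t\,dt=O(1)$, so Step 1 completes the proof. ∎

Theorem 2 identifies two separate obstructions. For $k\le N/2$, the limit is the rate at which the drift can transmit the graph through the noise. For $k>N/2$, it is the number of digits that the signal can store. On a patch where the whole normalized degree vector is uncertain, $k=N-1$, and the exponent $1$ of heat diffusion can be lowered exactly to $1-1/N$. By Proposition 2(b), any improvement of the exponent requires a drift that is nonlinear in the signal.

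## 5. Conclusion

Under constant isotropic noise, and with bounded one-sided Lipschitz constant and second moments, the exponential gain of stable filter design is unavailable to every architecture. Heat diffusion is optimal up to a constant on large stars at fixed noise power. On patches, the best possible exponent is $\max\{1/2,k/N\}$.

These results have four limitations. The lower bounds concern $\Gamma$, the design objective that enters the Wasserstein bound of [1], and not the Wasserstein error itself. They do not cover noise schedules that vanish as $t\to1$. The constants in Theorems 1 and 2 are not optimized, and those in Theorem 2 depend on the patch. Finally, the drift of Theorem 2 is an explicit construction rather than a trained GNN, and its guarantee excludes a vanishing fraction of the graphs in the patch.
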